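# Dynamically Consistent Fair Policies in Weakly Communicating Multiobjective MDPs with Average and Discounted Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller that maximizes the generalized Gini welfare of its users' expected discounted returns may later want to abandon its own plan. We ask how much welfare remains without commitment, when the choice made after every history must be greedy for the welfare of the future returns. For every finite weakly communicating multiobjective Markov decision process (MDP), we construct a randomized history-dependent policy that is exactly greedy after every history. Its normalized discounted welfare after every history and its average-reward welfare are both within $C\sqrt{1-\gamma}$ of the optimum. The constant $C$ depends on the instance, and our bound on it is exponential in the number of states. The exponent $1/2$ is optimal for the guarantee at all histories, and it improves to $1$ in unichain models. Memory is necessary. We determine the worst-case fraction of welfare that stationary greedy policies retain, which is zero for max-min fairness, and we show that finding one is PPAD-hard with two users.

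## 1 Introduction

A controller that serves several users has to balance their interests. Siddique, Weng and Zimmer (2020) formulate this task in reinforcement learning (RL) as the maximization of the generalized Gini welfare function (GGF) of the vector of expected returns. They also identify a basic obstacle. With discounting, a plan that is optimal at the start may be suboptimal from a later state, so Bellman's principle fails.

The usual response is commitment. The controller solves the problem once, or carries past rewards in its state, and follows the result even when it would now prefer something else. A controller that reconsiders each decision cannot do this. Its behavior must be *consistent* in the sense of Strotz (1955): each decision must be optimal given the later ones.

Does long-run fairness need commitment? A single decision gains little by departing from a good plan, but such departures can together destroy almost all welfare. We show that for stationary policies this is sometimes unavoidable. With memory, it can be avoided in every finite weakly communicating model.

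This paper makes three contributions.

1. We show that stationary consistent policies retain, in the worst case, exactly the fraction $Dw_D$ of the optimal welfare, where $D$ is the number of users and $w_D$ is the smallest Gini weight. They are also PPAD-hard to find unless all weights are equal (Theorems 3.2 and 3.3).
2. In any finite model, we turn any stationary policy into an exactly consistent history-dependent one. The new policy retains the average-reward welfare that the old one has from its worst state, up to $O(1-\gamma)$ (Theorem 3.4 and Section 4).
3. In weakly communicating models, we obtain one consistent policy that is $O(\sqrt{1-\gamma})$-optimal for discounted rewards after every history, and also for average rewards. The former rate is tight (Theorem 3.5 and Proposition 3.6).

The constants depend on the instance. The model is assumed to be known throughout.

## 2 Background

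**Notations.** We write $\mathbf 1$ for the all-ones vector, $e_i$ for the $i$-th basis vector, and $\Delta(\mathcal A)$ for the set of distributions on $\mathcal A$. For $\gamma\in(0,1)$ we put $H=1/(1-\gamma)$.

### 2.1 Multiobjective Markov Decision Processes

A multiobjective MDP (MOMDP) has finite sets $\mathcal S$ of states and $\mathcal A$ of actions, transition probabilities $P(s'|s,a)$, and rewards $R(s,a)\in[0,1]^D$.

A *history* of length $t$ is any sequence $x=(s_1,a_1,\dots,s_t)$, whether or not it has positive probability. We write $s$ for its last state and $xas'$ for its extension by one step. A policy $\pi$ maps histories to $\Delta(\mathcal A)$. It is *stationary* if it depends only on the last state. Its discounted continuation values are the unique bounded solution of

$$V_\pi(x)=\sum_a\pi(a|x)Q_\pi(x,a),\qquad Q_\pi(x,a)=R(s,a)+\gamma\sum_{s'}P(s'|s,a)V_\pi(xas').\tag{1}$$

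A stationary policy $\bar\pi$ has a *gain* $G$ and a *bias* $b$, both maps from $\mathcal S$ to $\mathbb R^D$ (Puterman, 1994). The gain is the long-run average reward, and

$$G(s)+b(s)=\sum_a\bar\pi(a|s)\Big(R(s,a)+\sum_{s'}P(s'|s,a)b(s')\Big).\tag{2}$$

Let $\operatorname{sp}(b)=\max_{s,s'}\|b(s)-b(s')\|_\infty$.

The MOMDP is *weakly communicating* if it has a closed class $\mathcal C$ of mutually reachable states and every other state is transient under all stationary policies. It is *unichain* if every stationary policy has a single recurrent class.

### 2.2 Generalized Gini Social Welfare Function

Fix weights $w_1\ge\dots\ge w_D\ge0$ with sum one. Let $W$ be the set of distinct permutations of this vector, and let $J=|W|$. The GGF (Weymark, 1981) is

$$\operatorname{GGF}(v)=\min_{\lambda\in W}\lambda\cdot v .$$

It is concave, monotone and positively homogeneous. We allow ties among the weights, so max-min fairness is included.

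With commitment, the optimal discounted welfare is $\operatorname{OPT}_\gamma(s)=\max_\pi\operatorname{GGF}(V_\pi(s))$. For average rewards, let

$$g^*=\max_{\xi}\operatorname{GGF}\Big(\sum_{s,a}\xi(s,a)R(s,a)\Big),$$

where $\xi$ ranges over the stationary state-action distributions. No policy has long-run welfare above $g^*$ (Appendix A.4).

## 3 Consistent Fair Policies

A policy is **consistent** if, at every history $x$,

$$\operatorname{GGF}(V_\pi(x))=\max_{p\in\Delta(\mathcal A)}\operatorname{GGF}\Big(\sum_a p_aQ_\pi(x,a)\Big).\tag{3}$$

It is *$\varepsilon$-consistent* if the two sides differ by at most $\varepsilon$. The maximum is over mixtures of actions because randomization can improve fairness.

Equation (3) is the Bellman equation of fair optimization. For one user it characterizes the optimal policies. For several users it says that the policy is a subgame-perfect equilibrium among the controller's successive decisions, and its solutions can differ greatly in welfare.

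### 3.1 Theoretical Discussions

We consider in turn stationary solutions of (3), solutions with memory, and their distance from the optimum. All proofs are in Appendix A.

**Insufficiency of Stationary Markov Policies.** A stationary consistent policy always exists, by Kakutani's theorem. The following model shows how poor all such policies can be.

**Example 3.1.** There are $D$ rooms and $D$ actions. Action $j$ leads to room $j$. It pays $e_j$ if the agent is already in that room, and zero otherwise. Here $g^*=1/D$, which is approached by making long visits to the rooms in turn.

**Theorem 3.2.** *In any MOMDP, every consistent policy satisfies*
$$\operatorname{GGF}(V_\pi(x))\ge Dw_D\operatorname{OPT}_\gamma(s)$$
*at every history. In Example 3.1, every stationary consistent policy satisfies, at every state,*
$$(1-\gamma)\operatorname{GGF}(V_\pi(s))\le Dw_D\,g^*/\gamma .$$

Thus the fraction $Dw_D$ is tight as $\gamma\to1$, even for the best stationary consistent policy. It is zero for max-min fairness. For the 16 users and weights $w_i\propto2^{-i}$ in the largest experiment of Siddique et al. (2020), it is $16/65535$.

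Stationary solutions are also hard to compute, and the reason is not specific to the GGF.

**Theorem 3.3.** *Replace the GGF in (3) by any fixed function $F:\mathbb R^D\to\mathbb R$ that is differentiable at two points with linearly independent gradients. Fix a rational $\gamma\in(0,1)$. There is a constant $\varepsilon>0$ such that finding a stationary $\varepsilon$-consistent policy is PPAD-hard, even in two-action unichain MOMDPs with rewards in a fixed finite subset of $\mathbb Q^D$.*

*This applies to every GGF whose weights are not all equal, and in that case the rewards can be taken in $[0,1]^D$.*

With commitment, by contrast, discounted GGF optimization is a linear program (Ogryczak et al., 2013).

**Consistency with Memory.** The next theorem needs no assumption on the transitions. Put

$$N=|\mathcal S||\mathcal A|J,\qquad \Lambda=12|\mathcal A|J,\qquad K=20N\Lambda^N .$$

**Theorem 3.4.** *Let $\bar\pi$ be any stationary policy of any MOMDP, with gain $G$ and bias $b$. For every $\gamma\in(0,1)$ there is a consistent policy $\pi$ such that, at every history $x$,*
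$$(1-\gamma)\operatorname{GGF}(V_\pi(x))\ \ge\ \min_{s'}\operatorname{GGF}(G(s'))-K\,(1+\operatorname{sp}(b))\,(1-\gamma).$$

The bound covers the histories that follow deviations. Consistency therefore does not rest on a threat to ruin the users.

**Approximation Error.** A suitable choice of $\bar\pi$ gives our main result.

**Theorem 3.5.** *For every weakly communicating MOMDP and every GGF there is a constant $C$ with the following property. For each $\gamma\in(0,1)$, some consistent policy $\pi$ satisfies:*

1. *At every history, $(1-\gamma)\operatorname{GGF}(V_\pi(x))\ge g^*-C\sqrt{1-\gamma}$.*
2. *At every history, $(1-\gamma)\big[\operatorname{OPT}_\gamma(s)-\operatorname{GGF}(V_\pi(x))\big]\le C\sqrt{1-\gamma}$.*
3. *From every initial distribution,*
$$\liminf_{T\to\infty}\operatorname{GGF}\Big(\frac1T\,\mathbb E_\pi\sum_{t=1}^TR(s_t,a_t)\Big)\ge g^*-C\sqrt{1-\gamma}.$$

*If the MOMDP is unichain, $\sqrt{1-\gamma}$ can be replaced by $1-\gamma$ throughout.*

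Under this policy, changing one decision never helps, and replacing the entire plan helps by a vanishing amount. The rate in part 1 cannot be improved.

**Proposition 3.6.** *In Example 3.1 with $D=2$ and $w_1>w_2$, there is $c>0$ with the following property. For all $\gamma$ close enough to $1$, every policy, consistent or not, has a history with*
$$(1-\gamma)\operatorname{GGF}(V_\pi(x))\le g^*-c\sqrt{1-\gamma}.$$

Part 3 of Theorem 3.5 can fail for a policy that is optimal under commitment. Siddique et al. (2020) argue that a stationary average-optimal policy exists, and that the average-reward error of a discount-optimal policy vanishes as $\gamma\to1$. Both statements fail in the two-room model (Appendix A.5), and we use neither.

## 4 Algorithm

We now describe the construction behind Theorem 3.4.

Punishing a deviation with a continuation of low welfare is not enough. A continuation that neglects user 2 has low welfare, but a decision maker for whom user 1 is worse off may gain by choosing it with a small probability. Our construction lets such deviations occur, and the analysis shows that their damage cannot accumulate.

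**Quota Rule.** We first derandomize $\bar\pi$. Let $n_x(s,a)$ count the past uses of $(s,a)$ in the history $x$, and let

$$\delta_x(s,a)=n_x(s,a)-\bar\pi(a|s)\sum_{a'}n_x(s,a').$$

At the current state $s$, let $\tau(x)$ be the first action with $\delta_x(s,a)\le0$. One exists because these numbers sum to zero. A history is *obedient* if all its actions agree with $\tau$.

**Sweep.** A sweep takes a depth $n$ and a table $U:\mathcal S\to[0,H]^D$. It sets $V(x)=H\mathbf 1$ on the obedient histories of length $n+1$. It then treats the obedient histories of lengths $n,\dots,1$ in that order, using

$$Q(x,a)=R(s,a)+\gamma\sum_{s'}P(s'|s,a)\cdot\begin{cases}V(xas')&\text{if }a=\tau(x),\\ U(s')&\text{otherwise,}\end{cases}\tag{4}$$

$$p(x)\in\arg\max_{p\in\Delta(\mathcal A)}\operatorname{GGF}\Big(\sum_ap_aQ(x,a)\Big),\qquad V(x)=\sum_ap_a(x)Q(x,a).\tag{5}$$

Each maximization is a linear program. Ties may be broken arbitrarily.

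**Layers.** Start from $U_0\equiv H\mathbf 1$. For $k=1,\dots,n+1$, run a sweep with table $U_{k-1}$ to obtain $(p_k,V_k)$. Let $U_k$ be the restriction of $V_k$ to histories of length one.

The policy $\pi^n$ starts in layer $n+1$ and plays $p_k$ while in layer $k$. Whenever its action differs from that of $\tau$, it moves down one layer and erases its history. After step $n$ it is arbitrary.

Appendix A.3 shows that every pointwise limit of a subsequence of $(\pi^n)$ satisfies Theorem 3.4.

## 5 Related Work

Consistent planning goes back to Strotz (1955) and Peleg and Yaari (1973). Machina (1989) and McClennen (1990) discuss dynamic inconsistency for preferences that are nonlinear in probabilities.

In MOMDPs, Ogryczak et al. (2013) and Siddique et al. (2020) exhibit the inconsistency of the GGF. The GGF-DQN algorithm of the latter paper uses a deterministic greedy step related to (3), in which the preceding reward also enters. Vamplew et al. (2022) document failures of greedy methods with nonlinear utilities. Recent work conditions on accrued rewards (Siddique, Li and Cao, 2026; Siddique, Li, Wallace and Cao, 2026). That approach keeps the viewpoint of the initial time, whereas in (3) each decision evaluates only the future.

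The closest positive results are sustainable plans (Chari and Kehoe, 1990) and folk theorems for stochastic games (Dutta, 1995; Hörner et al., 2011). Those folk theorems concern a fixed set of players who maximize expected payoffs, under conditions of state independence and full dimension. Here the weights of each decision maker depend on the continuation itself, and we assume nothing about the set of equilibrium payoffs.

Several of our tools are known:

- Generating equilibria from continuation values follows Abreu, Pearce and Stacchetti (1990).
- The quota rule is a form of rotor routing (Holroyd and Propp, 2010).
- Exponential potentials are standard in online learning.
- Perturbing an optimal occupancy measure to make it irreducible is classical (Ross and Varadarajan, 1989).

Cheung (2019) and Yu, Baek and Lee (2026) note that stationary optima can fail to exist for concave and constrained objectives.

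Stationary equilibria of turn-based stochastic games are PPAD-hard to compute (Daskalakis et al., 2023; Jin et al., 2023). Theorem 3.3 uses gadgets of the same kind, starting from the Pure-Circuit problem (Deligkas et al., 2022). Reward shaping (Ng et al., 1999) then makes a single welfare function act as two different players.

## 6 Conclusion

In finite weakly communicating models, a sufficiently patient controller can be nearly optimally fair without commitment, provided it has memory. Stationary consistent policies may lose almost all welfare, and they are hard to find.

Our exactly consistent policy is obtained as a limit and may use unbounded memory. The constant $K$ is exponential in $|\mathcal S||\mathcal A|J$, and $J$ can be $D!$. We leave open whether finite memory and a polynomial constant suffice, and how to learn such a policy from samples.

## Appendix A: Proofs of Theoretical Discussion

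We write $f=\operatorname{GGF}$. A weight $\lambda\in W$ is *active* at $v$ if $\lambda\cdot v=f(v)$.

**Lemma A.1.** *Let $p$ maximize $f(\sum_ap_aQ_a)$ over $\Delta(\mathcal A)$, and let $V=\sum_ap_aQ_a$. If $p_a>0$, then some $\lambda$ active at $V$ satisfies $\lambda\cdot Q_a\ge f(V)$.*

*Proof.* Suppose not. For small $t>0$, the vector $V+t(V-Q_a)$ is still a mixture of the $Q_{a'}$. Every active weight takes a value strictly above $f(V)$ on it. By continuity, so does every inactive weight. This contradicts maximality. ∎

### A.1 Proof of Theorem 3.2

Let $\pi$ be consistent, and let $m(s)$ be the infimum of $f(V_\pi(x))$ over histories ending in $s$. By (3), concavity and homogeneity,

$$m(s)\ge f(R(s,a))+\gamma\sum_{s'}P(s'|s,a)m(s')\quad\text{for all }a .$$

Hence $m$ is at least the optimal value for the scalar reward $f(R)$. The first claim follows because $f(R)\ge w_D\sum_iR_i$ and $f(v)\le\frac1D\sum_iv_i$.

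Now let $\pi$ be stationary and consistent in Example 3.1. Write $V_j(i)$ for the value of user $j$ in room $i$. User $j$ is paid only in room $j$, so $V_j(i)\le\gamma V_j(j)$ for $i\ne j$.

Choose $i$ to maximize $V_i(i)$. If this maximum is zero, all values vanish and we are done. Otherwise $\pi(i|i)>0$, and coordinate $i$ of $V(i)$ is strictly the largest. Every weight active at $V(i)$ therefore has $\lambda_i=w_D$.

Since $Q(i,i)=e_i+\gamma V(i)$, Lemma A.1 gives $w_D+\gamma f(V(i))\ge f(V(i))$. Thus $f(V(i))\le w_DH$. For $j\ne i$, consistency gives $f(V(i))\ge f(Q(i,j))=\gamma f(V(j))$. So $f(V(j))\le w_DH/\gamma$ in every room, and $Dg^*=1$ gives the claim. ∎

### A.2 Proof of Theorem 3.3

In Pure-Circuit, every node is the output of exactly one gate. The task is to assign values in $\{0,1,\bot\}$ to the nodes subject to two rules:

- A NOR gate outputs $1$ if both its inputs are $0$, and outputs $0$ if either input is $1$.
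- A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

This problem is PPAD-complete (Deligkas et al., 2022).

**An auxiliary model with rewards $r\in[0,1]^2$.** Create an absorbing sink with zero reward. For each node $v$, create a state $v$ of type 1 and a state $v'$ of type 2. Each such state $y$ has two actions, *read* and *stop*, one of which is marked. It also has input states and a threshold $t_y$:

| State | Inputs | $t_y$ | Marked action |
|---|---|---|---|
| $v'$ | $v$ | $1/2$ | read |
| $v$, output of NOR$(u_1,u_2)$ | $u_1',u_2'$ | $1/4$ | stop |
| $v$, first output of PURIFY$(u)$ | $u'$ | $1/3$ | read |
| $v$, second output of PURIFY$(u)$ | $u'$ | $2/3$ | read |

Let $\eta=1/100$. Reading leads to a uniformly chosen input with probability $\eta$, and to the sink otherwise. Stopping leads to the sink.

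At a state of type $i$, reward coordinate $i$ equals $\gamma\eta t_y$ for stopping and $0$ for reading. The other coordinate equals $1$ for the marked action and $0$ otherwise.

Fix a stationary policy, with action values $q$. Let $p_y$ be the probability of the marked action at $y$, and let $m_y$ be the mean of these probabilities over the inputs of $y$. All values lie in $[0,2]^2$. At a state $y$ of type $i$, the value in coordinate $3-i$ thus lies in $[p_y,p_y+2\eta]$. Inputs have the opposite type, so

$$q_i(y,\text{read})-q_i(y,\text{stop})\in\gamma\eta\,[\,m_y-t_y,\ m_y-t_y+0.02\,].$$

Call the policy *accurate* if, at every state of type $i$, it maximizes the expectation of $q_i$ to within $\varepsilon_0=\gamma\eta/2000$. An accurate policy reads with probability at least $0.99$ when $m_y\ge t_y+0.1$. It stops with probability at least $0.99$ when $m_y\le t_y-0.1$.

Give node $v$ the value $0$ if $p_{v'}\le0.01$, the value $1$ if $p_{v'}\ge0.99$, and $\bot$ otherwise. For an accurate policy this solves the circuit, for three reasons:

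- State $v'$ reproduces either of the conditions $p_v\le0.01$ and $p_v\ge0.99$.
- At a NOR output, $m_v\le0.01$ if both inputs are $0$, and $m_v\ge0.495$ if either input is $1$.
- Every number is at distance at least $1/6$ from one of $1/3$ and $2/3$, so one PURIFY output lies in $\{0,1\}$. An input in $\{0,1\}$ is copied to both outputs.

**Embedding.** Let $\lambda^1,\lambda^2$ be the independent gradients of $F$, at points $z_1,z_2$. Choose a linear map $E:\mathbb R^2\to\mathbb R^D$ with $\lambda^i\cdot Ev=v_i$. Put $\Phi(y)=z_i$ at states of type $i$ and $\Phi=z_1$ at the sink. For $\theta>0$, define

$$R(y,a)=\theta E\,r(y,a)+\Phi(y)-\gamma\sum_{y'}P(y'|y,a)\Phi(y').$$

The terms in $\Phi$ telescope, so $Q_\pi(y,a)=\Phi(y)+\theta E\,q(y,a)$. Uniformly for $v\in[0,2]^2$,

$$F(z_i+\theta Ev)=F(z_i)+\theta v_i+o(\theta).$$

This remains true if, on the left, $z_i$ and $E$ are replaced by rational approximations with error at most $\theta^2$. Use such approximations in $R$, and fix a rational $\theta$ for which the remainder is at most $\theta\varepsilon_0/4$ in absolute value. Then every $(\theta\varepsilon_0/2)$-consistent stationary policy is accurate.

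These constants do not depend on the circuit, and the rewards lie in a fixed finite set. The sink is the only recurrent class.

For a GGF with unequal weights, two distinct members of $W$ are linearly independent gradients. Adding a multiple of $\mathbf 1$ to all rewards and rescaling puts them in $[0,1]^D$, and only rescales $\varepsilon$. ∎

### A.3 Proof of Theorem 3.4

Set

$$g=\min_sf(G(s)),\qquad B=5|\mathcal S||\mathcal A|(1+\operatorname{sp}(b)),\qquad M=4JB\Lambda^N,\qquad \beta=Hg-M .$$

Then $M=K(1+\operatorname{sp}(b))$ and $\beta\le H-1$. Define the compact set

$$\mathcal K=\{v\in[0,H]^D: f(v)\ge\beta+1\},$$

which contains $H\mathbf 1$. It suffices to find a consistent policy with all its continuation values in $\mathcal K$.

For an obedient history $x$, let $x'$ denote its random extension under the action $\tau(x)$.

**Lemma A.2.** *There is a map $h$ from obedient histories to $[0,B]^D$ such that*
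$$h(x)+G(s)=R(s,\tau(x))+\mathbb E\,h(x').\tag{6}$$

*Proof.* Let
$$A(s,a)=R(s,a)+\sum_{s'}P(s'|s,a)b(s')-b(s)-G(s).$$
Then $\|A(s,a)\|_\infty\le1+\operatorname{sp}(b)$, and $\sum_a\bar\pi(a|s)A(s,a)=0$ by (2). Define

$$h(x)=b(s)-\sum_{\tilde s,a}n_x(\tilde s,a)A(\tilde s,a)=b(s)-\sum_{\tilde s,a}\delta_x(\tilde s,a)A(\tilde s,a).$$

The first expression gives (6).

Under $\tau$, a discrepancy increases only when it is nonpositive, and then by at most one. Hence $\delta_x\le1$. The discrepancies at each state sum to zero, so $\sum_a|\delta_x(\tilde s,a)|\le2|\mathcal A|$. Each coordinate of $h$ thus ranges over an interval of length at most
$$\operatorname{sp}(b)+4|\mathcal S||\mathcal A|(1+\operatorname{sp}(b))\le B.$$
Adding a constant vector to $h$ finishes the proof. ∎

The next lemma is the core of the argument. It finds a welfare level at which any deviation that is used helps an active weight far more than it can hurt the others.

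**Lemma A.3.** *If $U$ takes values in $\mathcal K$, then so does the map $V$ computed by a sweep of any depth.*

*Proof.* The values clearly stay in $[0,H]^D$. Write $c_\lambda(v)=\lambda\cdot v-\beta$.

*Step 1: choice of a level.* Consider the at most $N$ numbers

$$c_\lambda\Big(R(s,a)+\gamma\sum_{s'}P(s'|s,a)U(s')\Big),\qquad (s,a,\lambda)\in\mathcal S\times\mathcal A\times W.\tag{7}$$

Each is at least $\gamma(\beta+1)-\beta$, which is nonnegative because $\beta\le H-1$.

Let $L_j=2JB\Lambda^j$. The intervals $[L_j/2,\Lambda L_j/2)$ for $j=0,\dots,N$ are disjoint, so one of them contains none of the numbers (7). Let $L$ be the corresponding $L_j$. Note that $L+B\le2L\le M$.

Put $u_\lambda(x)=L+\lambda\cdot h(x)\in[L,L+B]$ and

$$\Psi_x(v)=\sum_{\lambda\in W}\exp\Big(\frac{u_\lambda(x)-c_\lambda(v)}{B}\Big).$$

Bounding each term by the sum shows that

$$\Psi_x(v)\le J\quad\Longrightarrow\quad f(v)-\beta\ \ge\ L-B\ln J\ \ge\ L/2\ \ge\ B\ \ge\ 1.\tag{8}$$

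It therefore suffices to prove $\Psi_x(V(x))\le J$. We use backward induction on the length of $x$. At length $n+1$ the bound holds because $c_\lambda(H\mathbf 1)\ge M\ge u_\lambda(x)$.

*Step 2: following $\tau$ preserves the bound.* Let $O=Q(x,\tau(x))$. By (4) and (6),

$$u_\lambda(x)-c_\lambda(O)=\gamma\,\mathbb E\big[u_\lambda(x')-c_\lambda(V(x'))\big]+(1-\gamma)\big(\mathbb E\,u_\lambda(x')+\beta\big)-\lambda\cdot G(s).$$

The last two terms together are at most $(1-\gamma)(M+\beta)-g=0$. Jensen's inequality and $e^{\gamma z}\le\gamma e^z+1-\gamma$ give

$$\Psi_x(O)\le\gamma\,\mathbb E\,\Psi_{x'}(V(x'))+(1-\gamma)J\le J .$$

*Step 3: the greedy choice preserves the bound.* Abbreviate $V=V(x)$, $Q_a=Q(x,a)$ and $p=p(x)$. Let
$$\varphi=f(V)-\beta,\qquad q=1-p_{\tau(x)}.$$
Since $f(V)\ge f(O)$, Step 2 and (8) give $\varphi\ge L/2\ge B$.

If $q=0$, then $V=O$ and we are done. If $\varphi\ge2L$, every term of $\Psi_x(V)$ is at most one and we are also done. So assume $q>0$ and $\varphi<2L$.

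Choose $a^*\ne\tau(x)$ with $p_{a^*}\ge q/|\mathcal A|$. By Lemma A.1, some $\lambda^*\in W$ satisfies
$$c_{\lambda^*}(V)=\varphi\quad\text{and}\quad c_{\lambda^*}(Q_{a^*})\ge\varphi\ge L/2.$$
The quantity $c_{\lambda^*}(Q_{a^*})$ is one of the numbers (7). The choice of $L$ therefore forces

$$c_{\lambda^*}(Q_{a^*})\ge\Lambda L/2=6|\mathcal A|JL.\tag{9}$$

In particular $q<1$. Otherwise (9) and the nonnegativity of the numbers (7) would give $\varphi\ge6JL$.

Let $\omega_\lambda=\exp\big((u_\lambda(x)-c_\lambda(V))/B\big)$. The function $t\mapsto te^{-t/B}$ decreases on $[B,\infty)$, and $c_\lambda(V)\ge\varphi\ge B$. Also $u_\lambda(x)\le u_{\lambda^*}(x)+B$. Hence

$$\omega_\lambda\,c_\lambda(V)\le e\,\omega_{\lambda^*}\varphi\le6L\,\omega_{\lambda^*}\quad\text{for all }\lambda\in W.\tag{10}$$

We have $(1-q)(V-O)=\sum_{a\ne\tau(x)}p_a(Q_a-V)$. Using (9), (10) and the nonnegativity of the numbers (7),

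$$\begin{aligned}(1-q)\sum_\lambda\omega_\lambda\,\lambda\cdot(V-O)&=\sum_{a\ne\tau(x)}p_a\sum_\lambda\omega_\lambda c_\lambda(Q_a)-q\sum_\lambda\omega_\lambda c_\lambda(V)\\&\ge\frac q{|\mathcal A|}\,\omega_{\lambda^*}\,6|\mathcal A|JL-q\,J\,6L\,\omega_{\lambda^*}=0 .\end{aligned}$$

Finally, $e^z\ge1+z$ gives

$$J\ge\Psi_x(O)=\sum_\lambda\omega_\lambda\, e^{\lambda\cdot(V-O)/B}\ge\sum_\lambda\omega_\lambda=\Psi_x(V).\qquad∎$$

**Passage to the limit.** By Lemma A.3 and induction on $k$, every $V_k$ takes values in $\mathcal K$.

A history $x$ of length at most $n+1$ contains at most $n$ deviations. It therefore determines a layer $k\ge1$ and an obedient suffix $\tilde x$. Put $V^n(x)=V_k(\tilde x)$, and put $V^n=H\mathbf 1$ on longer histories.

A deviation from layer $k$ leads to the value $U_{k-1}(s')$, which is the value used in (4). By (4) and (5), the pair $(\pi^n,V^n)$ thus satisfies (1) and (3) at all histories of length at most $n$, with $V^n$ in place of $V_\pi$.

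There are countably many histories, and $\Delta(\mathcal A)\times\mathcal K$ is compact. So every subsequence of $(\pi^n,V^n)$ has a further subsequence that converges pointwise, say to $(\pi,V)$.

At each history, (1) and (3) are closed conditions on finitely many coordinates. They therefore hold for $(\pi,V)$ at every history. Since $V$ is bounded, (1) implies $V=V_\pi$. Thus $\pi$ is consistent and all its continuation values lie in $\mathcal K$. ∎

### A.4 Proof of Theorem 3.5

**Upper bounds.** By the minimax theorem and linear programming duality, there are $\lambda\in\operatorname{conv}W$ and $y\in\mathbb R^{\mathcal S}$ such that

$$\lambda\cdot R(s,a)+\sum_{s'}P(s'|s,a)y(s')-y(s)\le g^*\quad\text{for all }s,a .$$

Sum this inequality along a trajectory and use $f(v)\le\lambda\cdot v$. Without discounting, this shows that no policy has long-run welfare above $g^*$. With discounting, it gives

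$$\operatorname{OPT}_\gamma(s)\le Hg^*+\max y-\min y.\tag{11}$$

**Part 1.** Let $\xi^*$ attain $g^*$, and let $\xi^u$ be the stationary state-action distribution of the uniform policy. Both are supported on $\mathcal C\times\mathcal A$, and $\xi^u$ is positive there. For $\varepsilon\in(0,1)$, put
$$\xi=(1-\varepsilon)\xi^*+\varepsilon\xi^u,\qquad \xi(s)=\sum_a\xi(s,a).$$
Define $\bar\pi(a|s)=\xi(s,a)/\xi(s)$ on $\mathcal C$, and let $\bar\pi$ be uniform elsewhere.

The policy $\bar\pi$ has the single recurrent class $\mathcal C$ and the stationary distribution $\xi$. Its gain is a constant vector $\mu$ with $f(\mu)\ge g^*-\varepsilon$.

We next bound its bias. Let $T_s$ be the hitting time of $s$. Suppose that $s\in\mathcal C$ and that some action leads from $s$ to $s'$ with positive probability. Then $\xi(s)P_{\bar\pi}(s'|s)\ge c\varepsilon$, where $c>0$ depends only on the MOMDP. The mean return time to $s$ equals $1/\xi(s)$, and it is at least $P_{\bar\pi}(s'|s)\,\mathbb E_{s'}T_s$. Hence
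$$\mathbb E_{s'}T_s\le\frac1{c\varepsilon}.$$

The reversed edges $s'\to s$ form a strongly connected graph on $\mathcal C$. By the triangle inequality, all mean hitting times within $\mathcal C$ are at most $|\mathcal S|/(c\varepsilon)$. The mean time to enter $\mathcal C$ does not depend on $\varepsilon$.

Up to an additive constant, $b(s)$ is the expected sum of $R-\mu$ before a fixed state of $\mathcal C$ is hit. Therefore $\operatorname{sp}(b)=O(1/\varepsilon)$. Theorem 3.4 gives a consistent policy whose normalized welfare at every history is at least
$$g^*-\varepsilon-O\big((1-\gamma)/\varepsilon\big).$$
Take $\varepsilon=\sqrt{1-\gamma}$.

In a unichain model, take instead any stationary policy induced by $\xi^*$. Its gain has welfare $g^*$ at every state and its bias does not depend on $\gamma$. The error in Theorem 3.4 is then $O(1-\gamma)$.

**Part 2.** Combine part 1 with (11).

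**Part 3.** Let $v_t=\mathbb E\,V_\pi(x_t)$, where $x_t$ is the history at time $t$. By (1), $\mathbb E\,R(s_t,a_t)=v_t-\gamma v_{t+1}$. Hence

$$\frac1T\,\mathbb E\sum_{t=1}^TR(s_t,a_t)=\frac1T\sum_{t=1}^T(1-\gamma)v_t+\frac{\gamma(v_1-v_{T+1})}{T}.$$

The last term tends to zero. The first term on the right is an average of vectors $(1-\gamma)V_\pi(x)$, so concavity and part 1 give the bound. ∎

### A.5 Proof of Proposition 3.6

Fix a policy. Let $m(x)$ be its expected discounted number of room changes after $x$. Put $d(x)=V_1(x)-V_2(x)$ and $\kappa=(w_1-w_2)/2$. Since $V_1+V_2=H-m$,

$$H/2-f(V(x))=m(x)/2+\kappa|d(x)|.$$

Let $\ell$ be the supremum of this quantity over all histories. Then $m\le2\ell$ and $|d|\le\ell/\kappa$.

Put $y(x)=d(x)$ in room 1 and $y(x)=-d(x)$ in room 2. If $x'$ is the next history under the policy, then (1) gives

$$y(x)=\mathbb E\big[1_{\rm stay}+\gamma y(x')-2\gamma\,1_{\rm move}\,y(x')\big].$$

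Iterating yields $y(x)\ge H-m(x)-2m(x)\ell/\kappa$. Therefore

$$H\le \ell/\kappa+2\ell+4\ell^2/\kappa .$$

So $\ell=\Omega(\sqrt H)$, uniformly over policies. Dividing by $H$ proves the claim. ∎

**The two failures noted in Section 3.1.** Start in room 1. A stationary policy either changes room a positive fraction of the time or is absorbed in one fixed room. In both cases its long-run welfare is below $g^*=1/2$.

For discounted rewards, every policy satisfies $V_1+V_2=H-m$ and $V_2\le\gamma H\min(m,1)$. Consider the policies that leave room 1 with a fixed probability and never return. They attain $V_2=\gamma Hm$ for every $m\in[0,1]$, so every policy is weakly Pareto-dominated by one of them. For every $\gamma$, one of them is therefore discount-optimal, and its long-run welfare is $w_2<1/2$.
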